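# A Short Local Convergence Analysis of Tensor Methods for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor methods solve nonlinear equations by adding a low rank quadratic term to Newton's linear model. Feng, Frank and Schnabel studied two such methods, each with a rank one term, near a root where the Jacobian has a one-dimensional null space. Assuming a Lipschitz continuous second derivative that is nondegenerate along this null space, they showed local convergence with Q-order $\frac32$ over three steps for a practical method, and over two steps for an ideal one. This paper gives a shorter, self-contained proof of both theorems under the same assumptions. The main estimate compares the residual of the model at its minimizer with its residual at the solution. It applies to both methods, whether or not the model has a root, and needs neither formulas for the tensor step nor perturbation theory for singular vectors.

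## 1 Introduction

We consider the problem

$$\textit{given } F:\Re^n\to\Re^n,\ \textit{ find } x^*\in\Re^n \textit{ with } F(x^*)=0, \tag{1.1}$$

when $F'(x^*)$ has rank $n-1$. Under a nondegeneracy condition on $F''(x^*)$, Newton's method converges to such a root from suitable starting points, but asymptotically it only halves the error at each step. See Reddien [10], Decker and Kelley [3], and the survey of Griewank [7]. Recent work on accelerating it includes Mannel [9] and Dallas and Pollock [2].

The tensor methods of Schnabel and Frank [11] use previous function values to supply some of the second order information that Newton's model lacks. They have since been adapted to large systems [1], [5] and to constrained optimization [6]. Their local theory is due to Feng, Frank and Schnabel [4]. The main theorem of [4] says that, under the smoothness and nondegeneracy conditions of Assumption 3.0 below, a practical tensor method converges from every starting point near $x^*$, with

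$$\|x^{k+3}-x^*\|\le K\|x^k-x^*\|^{3/2}. \tag{1.2}$$

A companion theorem gives the same order in two steps for an ideal method.

The proof in [4], the only one known to us, expands the model in the singular vectors of the current Jacobian and solves the resulting scalar quadratics. This is done four times: for each method, with and without a real root of the model. The estimates are then transferred to the null space of $F'(x^*)$, and (1.2) follows from a case analysis on several exponents that vary with the iterates.

Here the four calculations are replaced by one inequality, Lemma 4.1, which uses only the fact that the model residual after the tensor step is no larger than the model residual at $x^*$. This comparison is familiar from the analysis of the Levenberg–Marquardt method by Yamashita and Fukushima [12]. The variable exponents are avoided by measuring all three steps against the single number $\|x^k-x^*\|$. We retain the geometric plan of [4], in which two steps align the model with the null space and the third is fast. No result of [4] is assumed.

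Section 2 describes the tensor model, and section 3 collects the assumptions and their elementary consequences. Section 4 proves the main estimate and applies it to the ideal method. Section 5 proves (1.2), and section 6 compares the two analyses.

## 2 Tensor methods for nonlinear equations

Let $x$ be the current iterate and write $J(x)=F'(x)$. Both methods use a model of the form

$$M(x+d)=F(x)+J(x)d+a\,(p^Td)^2,\qquad a,p\in\Re^n,\quad \|p\|=1. \tag{2.1}$$

Norms are Euclidean, and the customary factor $\frac12$ is included in $a$. The methods differ in their choice of $a$ and $p$.

A *tensor step* $d_T$ is any global minimizer of $\|M(x+d)\|$. In particular, it leads to a root of the model if there is one. Our results hold for every choice of minimizer.

A minimizer always exists. For fixed $\beta=p^Td$, minimizing over the component of $d$ orthogonal to $p$ is a linear least squares problem whose matrix does not depend on $\beta$. Its optimal squared residual is a nonnegative polynomial in $\beta$, and such a polynomial attains its minimum.

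If an iterate is a root of $F$, the method stops, and we regard the sequence as constant from then on.

## 3 Notation and assumptions

We translate the variables so that $x^*=0$, and write $J_*=J(0)$ and $H=F''(0)$. Constants in $O(\cdot)$ depend only on $F$ and the parameters of the algorithm. The notation $f=\Theta(g)$ means that $f=O(g)$ and $g=O(f)$. Our hypothesis is that of [4].

**Assumption 3.0** *Near the root $x^*=0$, the function $F$ has a Lipschitz continuous second derivative. The matrix $J_*$ has rank $n-1$, and its unit left and right null vectors $u$ and $v$ satisfy $u^THvv\ne0$.*

Let $X$ be the orthogonal complement of $v$, and define

$$b=\tfrac12Hvv,\qquad x_X=x-(v^Tx)v,\qquad e(x)=\|x_X\|+\|x\|^2 .$$

We measure the error by $e(x)$, which will turn out to be comparable to $\|F(x)\|$.

Assumption 3.0 says that $b$ is not in the range of $J_*$. Hence the linear map $(z,\tau)\mapsto J_*z+\tau b$ is injective on $X\times\Re$, and $\|J_*z+\tau b\|\ge2c(\|z\|+|\tau|)$ there for some $c>0$. By the triangle inequality, whenever $\|A-J_*\|\le c$ and $\|a-b\|\le c$,

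$$\|Az+\tau a\|\ge c\,(\|z\|+|\tau|)\qquad\text{for all } z\in X,\ \tau\in\Re. \tag{3.1}$$

Next let $x$ be small and put $t=v^Tx$. Taylor's theorem gives $F(x)=J_*x+\frac12Hxx+O(\|x\|^3)$ and $J(x)=J_*+Hx+O(\|x\|^2)$. Substituting $x=tv+x_X$, we obtain

$$F(x)=J_*x_X+t^2b+O(\|x\|e(x)), \tag{3.2}$$

$$J(x)x-F(x)=t^2b+O(\|x\|e(x)), \tag{3.3}$$

$$J(x)v=2tb+O(e(x)). \tag{3.4}$$

Since $\|x_X\|+t^2=\Theta(e(x))$, it follows from (3.1) and (3.2) that

$$\|F(x)\|=\Theta(e(x)). \tag{3.5}$$

Error bounds of this type are known much more generally; see Izmailov and Solodov [8].

Finally, we measure the quality of the model (2.1) by

$$\eta=\|p-v\|+\|a-b\|.$$

The sign of $p$ does not affect the model, so we always take $v^Tp\ge0$. Then $1-v^Tp\le1-(v^Tp)^2=\|p_X\|^2$, and so $\|p-v\|\le2\|p_X\|$. Therefore

$$\eta=O\big(\|p_X\|+\|a-\tfrac12Hpp\|\big). \tag{3.6}$$

## 4 Local convergence analysis of the ideal method

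### 4.1 Introduction

The ideal method uses the exact second derivative in the direction where the Jacobian is weakest.

**Algorithm 4.0** Let $p$ be a unit right singular vector for the smallest singular value of $J(x)$, and let $a=\frac12F''(x)pp$. The next iterate is $x^+=x+d_T$. □

The idea of the analysis is to expand the model about the solution instead of the current iterate. When $\eta$ is small, (3.3) shows that the constant term nearly vanishes, and (3.4) shows that the linear term nearly annihilates $v$. What remains is bounded below by (3.1).

### 4.2 Analysis of a tensor step

The following lemma concerns an arbitrary model (2.1), so it will also serve for the practical method.

**Lemma 4.1** *Under Assumption 3.0, if $\|x\|$ and $\eta$ are sufficiently small, then for every tensor step $d_T$ the point $y=x+d_T$ satisfies*

$$e(y)=O\big(\|x\|e(x)+\eta\|x\|^2\big).$$

*Proof.* Put $\delta=e(x)+\eta\|x\|$, so that $\delta=O(\|x\|)$, and put $\tau=p^Ty$. Expanding (2.1) gives the identity

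$$M(y)=M(0)+Ay+\tau^2a,$$

where

$$M(0)=F(x)-J(x)x+(p^Tx)^2a,\qquad A=J(x)-2(p^Tx)\,ap^T .$$

With $t=v^Tx$, we have $(p^Tx)^2a=t^2b+O(\eta\|x\|^2)$ and $(p^Tx)(p^Tv)a=tb+O(\eta\|x\|)$. Thus (3.3) and (3.4) give

$$M(0)=O(\delta\|x\|),\qquad Av=O(\delta).$$

Also $\|y\|\le\|y_X\|+|\tau|+\eta\|y\|$, so for $\eta\le\frac12$,

$$\|y\|\le2(\|y_X\|+|\tau|). \tag{4.1}$$

Since $A=J_*+O(\|x\|)$ and $\|a-b\|\le\eta$, we may apply (3.1). Using $\|M(y)\|\le\|M(0)\|$, we find, for some constant $C$,

$$
\begin{aligned}
c\,(\|y_X\|+\tau^2)&\le\|Ay_X+\tau^2a\|\\
&=\|M(y)-M(0)-(v^Ty)Av\|\\
&\le C\delta\,(\|x\|+\|y_X\|+|\tau|).
\end{aligned}
$$

For small $x$ we have $C\delta\le\frac c2$. Moreover $C\delta|\tau|\le\frac c2\tau^2+\frac{C^2}{2c}\delta^2$, and $\delta^2=O(\delta\|x\|)$. Moving the terms in $\|y_X\|$ and $\tau^2$ to the left leaves $\|y_X\|+\tau^2=O(\delta\|x\|)$. By (4.1), $e(y)=O(\delta\|x\|)$. □

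### 4.3 Local convergence of Algorithm 4.0

We can now recover Theorem 4.4 of [4].

**Theorem 4.2** *Under Assumption 3.0, there are $K_1,K_2>0$ such that, whenever $\|x^0\|\le K_1$, the iterates of Algorithm 4.0 converge to $x^*=0$ and satisfy $\|x^{k+2}\|\le K_2\|x^k\|^{3/2}$ for all $k\ge0$.*

*Proof.* Suppose first that the iterates involved lie in a sufficiently small ball $\|x\|\le\rho$. The choice of $p$ gives $\|J(x)p\|\le\|J(x)v\|=O(\|x\|)$. Hence $J_*p_X=O(\|x\|)$, and $p_X=O(\|x\|)$ by (3.1). Then $\eta=O(\|x\|)$ by (3.6), and Lemma 4.1 gives

$$e(x^+)=O(\|x\|e(x)). \tag{4.2}$$

The right side is both $O(\|x\|^2)$ and $O(e(x)^{3/2})$. Consequently $\|x^{k+1}\|\le C\|x^k\|$ for some $C\ge1$, and

$$\|x^{k+2}\|^2\le e(x^{k+2})=O\big(e(x^{k+1})^{3/2}\big)=O(\|x^k\|^3).$$

This is the required estimate, with some constant $K_2$.

To keep the iterates in the ball, let $m=2$ and choose $K_1$ so that

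$$C^mK_1\le\rho,\qquad K_2K_1^{1/2}\le\tfrac12. \tag{4.3}$$

Induction on $j$ gives $\|x^{mj+i}\|\le C^i2^{-j}K_1\le\rho$ for $0\le i\le m$. Thus the estimates apply at every iteration, and $x^k\to0$. □

## 5 Local convergence analysis of the practical method

### 5.1 Introduction

The practical model interpolates $F$ at the previous iterate $x^-$. It is (2.1) with

$$s=x^--x,\qquad p=\pm\frac{s}{\|s\|},\qquad a=\frac{F(x^-)-F(x)-J(x)s}{\|s\|^2}. \tag{5.1}$$

By Taylor's theorem,

$$a=\int_0^1(1-\lambda)F''(x+\lambda s)pp\,d\lambda=\tfrac12Hpp+O(\|x\|+\|x^-\|). \tag{5.2}$$

Thus $a$ is bounded near the root. However, $p$ may be far from $v$, so the method is safeguarded by a linear model step. Below, $F$ and $J$ without arguments are evaluated at $x$, and $\mathcal K(J)$ is the $l_2$ condition number, taken to be infinite if $J$ is singular.

**Algorithm 5.0** Fix $C_1,C_2>0$, $\ 0<\epsilon<\frac13$, $\ \phi_1<\frac13$ and $\phi_2>3$. With $\mu=C_2\|F\|$, let

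$$d_N=\begin{cases}-J^{-1}F&\text{if }\|F\|\,\mathcal K(J)^{1+\epsilon}\le C_1,\\ -(J^TJ+\mu I)^{-1}J^TF&\text{otherwise.}\end{cases} \tag{5.3}$$

Let $d_T$ be a tensor step for the model given by (5.1). The next iterate is $x^+=x+d$, where

$$d=\begin{cases}d_T&\text{if }\phi_1\|d_N\|<\|d_T\|<\phi_2\|d_N\|,\\ d_N&\text{otherwise.}\end{cases} \tag{5.4}$$

At the first iteration, either take $d=d_N$ or use an auxiliary point $x^{-1}\ne x^0$. □

In the displayed algorithm of the report [4], the two branches of (5.4) are interchanged. This is a misprint, since the proofs there use (5.4). With the branches interchanged, the method applied to $F(x)=x^2$ would take only Newton steps near the root and would converge linearly.

The analysis shows that every step gives $e(x^+)=O(\|x\|^2)$. Hence $x^{k+1}$ and $x^{k+2}$ lie within $O(\|x^k\|^2)$ of the null space. Unless the error is already $O(\|x^k\|^{3/2})$, their difference is nearly parallel to $v$, and Lemma 4.1 applies to the third step.

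### 5.2 Analysis of a Newton step

We need the classical fact [3], [10] that near the null space a Newton step covers about half the distance to the root.

**Lemma 5.1** *Under Assumption 3.0, there is $\theta>0$ such that if $x\ne0$ and $e(x)\le\theta\|x\|$, then $J$ is nonsingular,*

$$\|J^{-1}\|=O(1/\|x\|),\qquad\text{and}\qquad \tfrac25\|x\|\le\|J^{-1}F\|\le\tfrac35\|x\|.$$

*Proof.* The hypothesis gives $\|x\|\le\theta$ and $\|x_X\|\le\theta\|x\|$. For small $\theta$, therefore, $t=v^Tx$ satisfies $2|t|\ge\|x\|$. By (3.4), for every $z\in\Re^n$,

$$Jz=Jz_X+2t(v^Tz)b+O(\theta\|x\|\|z\|).$$

So for small $\theta$, (3.1) gives

$$\|Jz\|\ge c\big(\|z_X\|+\|x\|\,|v^Tz|\big)-O(\theta\|x\|\|z\|)\ge\tfrac c2\|x\|\|z\|,$$

which is the bound on $J^{-1}$. Subtracting $t/2$ times (3.4) from (3.3) gives

$$F=\tfrac12J(x+x_X)+O(\|x\|e(x)). \tag{5.5}$$

Hence $J^{-1}F=\frac12x+O(e(x))$. For small $\theta$, the last term has norm at most $\frac1{10}\|x\|$. □

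### 5.3 Analysis of an arbitrary step

The next lemma covers all three kinds of step, with no restriction on the direction of $x$ or $p$.

**Lemma 5.2** *Under Assumption 3.0, let $x\ne0$ and, if it is used, $x^-\ne x$ be sufficiently small. Then Algorithm 5.0 gives $x^+\ne x$ and*

$$e(x^+)=O(\|x\|^2).$$

*In particular, $\|x^+\|=O(\|x\|)$.*

*Proof.* We first show that $d_N=O(\|x\|)$. Suppose the test in (5.3) holds. If $n\ge2$, then $J_*\ne0$, so $1/\mathcal K(J)\le\|Jv\|/\|J\|=O(\|x\|)$. The test and (3.5) then give $e(x)=O(\|x\|^{1+\epsilon})$. If $n=1$, then $e(x)=\|x\|^2$. In both cases Lemma 5.1 applies and bounds $d_N$.

If the test fails, $d_N$ minimizes $\|F+Jd\|^2+\mu\|d\|^2$. Comparing with $d=-x$, as in [12], gives

$$\|d_N\|^2\le\|x\|^2+\|F-Jx\|^2/\mu=O(\|x\|^2),$$

because $F-Jx=O(\|x\|^2)$, and $\|x\|^2=O(\mu)$ by (3.5). By (5.4), the selected step $d$ and the point $x^+$ are therefore always $O(\|x\|)$.

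Next we claim that

$$J^T(F+Jd)=O(\|x\|^2). \tag{5.6}$$

If $d=d_N$, the left side is $0$ or $-\mu d$, and $\mu=O(\|x\|)$. If $d=d_T$, then $\|M(x+d)\|\le\|M(0)\|$ and the boundedness of $a$ give

$$\|F+Jd\|\le\|F-Jx\|+\|a\|\big(\|x\|^2+\|d\|^2\big)=O(\|x\|^2).$$

This proves (5.6). Since $F+Jd=Jx^++O(\|x\|^2)$ and $J=J_*+O(\|x\|)$, it follows that $J_*^TJ_*x^+=O(\|x\|^2)$. The matrix $J_*^TJ_*$ annihilates $v$ and is injective on $X$, so $x^+_X=O(\|x\|^2)$. Thus $e(x^+)=O(\|x\|^2)$.

Finally, (5.5) holds for all small $x$, and with (3.5) it gives $\frac12F^TJ(x+x_X)=\|F\|^2(1+O(\|x\|))>0$. Hence $J^TF\ne0$. This shows that $d_N\ne0$, and also that $d_T\ne0$, since $2J^TF$ is the gradient of $\|M(x+d)\|^2$ at $d=0$. □

### 5.4 Local convergence of Algorithm 5.0

The main result is Theorem 5.5 of [4].

**Theorem 5.3** *Under Assumption 3.0, there are $K_1,K_2>0$ with the following property. If $\|x^0\|\le K_1$, and $\|x^{-1}\|\le K_1$ when an auxiliary point is used, then the iterates of Algorithm 5.0 are well defined, converge to $x^*=0$, and satisfy*

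$$\|x^{k+3}\|\le K_2\|x^k\|^{3/2},\qquad k=0,1,2,\dots \tag{5.7}$$

*Proof.* We first prove (5.7) while the iterates remain in a sufficiently small ball. Write $r=\|x^k\|$, $\ x^-=x^{k+1}$ and $x=x^{k+2}$. By Lemma 5.2,

$$\|x^-\|=O(r),\qquad\|x\|=O(\|x^-\|),\qquad e(x^-)+e(x)=O(r^2). \tag{5.8}$$

Also $\|x^{k+3}\|=O(\|x\|)$, so we may assume that $\|x\|>r^{3/2}$.

*The linear model steps.* Let $z$ be either $x^-$ or $x$. Then $r^{3/2}=O(\|z\|)$, so $e(z)=O(\|z\|^{4/3})$ and Lemma 5.1 applies at $z$. Together with (3.5), it gives

$$\|F(z)\|\,\mathcal K(J(z))^{1+\epsilon}=O(\|z\|^{1/3-\epsilon}).$$

Since $\epsilon<\frac13$, the test in (5.3) holds. So $d_N$ at $z$ is the Newton step, and its length lies between $\frac25\|z\|$ and $\frac35\|z\|$.

*The model at $x$.* The vector $s=x^--x$ satisfies

$$\|x^-\|=O(\|s\|). \tag{5.9}$$

For $\phi_1>0$ this is immediate, since (5.4) gives $\|s\|\ge\frac25\phi_1\|x^-\|$. The case $\phi_1\le0$ is treated at the end of the proof. Now $s_X=O(r^2)$ by (5.8), so $\|p_X\|=\|s_X\|/\|s\|=O(r^2/\|x\|)$. By (3.6), (5.2) and $\|x\|=O(r)$,

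$$\eta=O\big(r^2/\|x\|+r\big)=O\big(r^2/\|x\|\big).$$

In particular $\eta=O(r^{1/2})$ is small. Lemma 4.1 shows that $y=x+d_T$ satisfies

$$\|y\|^2\le e(y)=O\big(\|x\|e(x)+\eta\|x\|^2\big)=O(\|x\|r^2)=O(r^3).$$

Thus $\|y\|\le Lr^{3/2}$ for a constant $L$.

*The choice of step.* If $\|x\|\le10Lr^{3/2}$, then (5.7) again follows from $\|x^{k+3}\|=O(\|x\|)$. Otherwise $\|y\|<\frac1{10}\|x\|$, so the length of $d_T=y-x$ lies between $\frac9{10}\|x\|$ and $\frac{11}{10}\|x\|$. Hence

$$\phi_1<\tfrac32\le\frac{\|d_T\|}{\|d_N\|}\le\tfrac{11}4<\phi_2 .$$

The tensor step is selected, $x^{k+3}=y$, and (5.7) holds.

*Convergence.* Lemma 5.2 gives $\|x^{k+1}\|\le C\|x^k\|$. It also shows that consecutive iterates differ until the root is reached, so (5.1) is defined. Choose $K_1$ by (4.3) with $m=3$. The induction following (4.3) keeps all iterates in the ball and gives $x^k\to0$.

*Proof of (5.9) for $\phi_1\le0$.* Only a tensor step $d=-s$ from $x^-$ needs attention. In this paragraph, $F,J,M,a,p$ refer to the iteration at $x^-$, where $\|J^{-1}\|=O(1/\|x^-\|)$. If $M(x^-+d)=0$, then $-J^{-1}F=d+(p^Td)^2J^{-1}a$, so

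$$\tfrac25\|x^-\|\le\|d\|+O\big(\|d\|^2/\|x^-\|\big).$$

If $M(x^-+d)\ne0$, stationarity of $\|M\|^2$ forces $J+2(p^Td)ap^T$ to be singular, as observed in [4]. Then $2\|a\|\|d\|\ge1/\|J^{-1}\|$. Either inequality implies $\|x^-\|=O(\|d\|)$. □

## 6 Discussion and conclusions

Both convergence theorems of [4] follow from the inequality (3.1), the Taylor expansions (3.2)–(3.4), and comparison of a minimizer with the solution. Lemma 4.1 does the work of Lemmas 4.1, 4.2, 5.2 and 5.3 of [4]. Because $v$ and $X$ are fixed throughout, the perturbation theorems for singular vectors and the transfer between subspaces in Lemma 4.3 of [4] are not needed. The variable exponents in the final argument of [4] are replaced by a comparison of $\|x^{k+2}\|$ with $\|x^k\|^{3/2}$.

Two further facts follow from the same estimates. First, by (3.5) and (4.2), the ideal method in the setting of Theorem 4.2 satisfies $\|F(x^{k+1})\|=O(\|F(x^k)\|^{3/2})$, so its residuals converge with Q-order at least $\frac32$ in a single step. Second, if $F$ has the same smoothness but $J_*$ is nonsingular, the test in (5.3) holds near the root and $d=O(\|x\|)$. The argument for (5.6) is unchanged and gives $J_*^TJ_*x^+=O(\|x\|^2)$. Algorithm 5.0 then converges Q-quadratically, as noted in [4].

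In the singular case, the analysis depends on the single vector $b$ completing the range of $J_*$ to all of $\Re^n$. Like [4], it gives no result for null spaces of dimension two or more.
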